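# Lower Bounds for Elastic-Net Sparse PCA: Sparse Eigenvectors, Dense Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yang and Xue (2022) bounded the squared subspace error of the elastic-net SPCA algorithm, and of its limiting case ITPS, by a multiple of $sr\log p/n$ for bounded spikes. Here $r$ is the rank and $s$ is the number of relevant variables. We show that no choice of tuning parameters or initialization improves this order. We work in the Gaussian spiked model with comparable spikes of size at least one, $p\ge 2n$, $n\gtrsim s^4\log^5p$ and $s\ge 8r$. The lower bound holds simultaneously for all stationary points, all ridge parameters and all column-specific lasso parameters.

For $k\gtrsim r$, and in the same regime with $s=kr$, we then construct a model with $k$-sparse eigenvectors in which every stationary point has squared error at least of order $kr^2\log p/n$. For bounded spikes this is $r$ times the rate attainable over all such models. If the spikes are also separated, the first ITPS iterate from diagonal thresholding attains the better rate $kr\log p/n$ on this example. Running the same iteration to convergence therefore loses a factor of order $r$.

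**Keywords:** Column sparsity, elastic net, lower bounds, principal subspace, spiked covariance model.

## 1 Introduction

Sparse principal component analysis is usually asked for several components at once. The best known method for this task is the SPCA algorithm of Zou, Hastie and Tibshirani (2006), which places an elastic-net penalty on each loading vector. This paper determines how its worst-case error grows with the number of components.

We use the spiked covariance model. The rows of $X\in\mathbb R^{n\times p}$ are independent $N(0,\Sigma)$ vectors, where
$$
\Sigma=I+V\operatorname{diag}(\beta_1^2,\dots,\beta_r^2)V^T,\qquad V^TV=I_r,\qquad \beta_1\ge\dots\ge\beta_r>0 .
$$
The nonzero rows of $V$ lie in a set $\mathcal S$ of size $s$. Writing $\Pi_B$ for the projector onto the column space of $B\in\mathbb R^{p\times r}$, we measure error by
$$
\operatorname{err}(B)=\|\Pi_B-\Pi_V\|_F .
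$$
The relevant literature falls into four groups. In this overview the spikes are of constant size.

**Upper bounds for SPCA.** Zhang, Yang and Xue (2022) studied SPCA with a large ridge parameter, together with its limit as that parameter tends to infinity, which they call ITPS. Their Corollary 3 gives $\operatorname{err}^2\lesssim sr\log p/n$ for the limit of either iteration started from diagonal thresholding. It requires $s\lesssim(n/\log p)^{1/4}$ and $p\gtrsim n\sqrt r\log p$. Ma (2013) had analyzed a different thresholding iteration, stopped after a prescribed number of steps.

**Minimax rates.** With $s$ nonzero rows, the optimal squared error has order $s(r+\log(ep/s))/n$ (Cai, Ma and Wu 2013; Vu and Lei 2013). Vu and Lei also introduced the column-sparse class, in which the subspace has an orthonormal basis of $k$-sparse vectors. Their Theorem 3.5 gives a lower bound of order $kr\log(p/kr)/n$ for that class. An entrywise penalty appears well suited to column sparsity, since it lets each component choose its own variables.

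**Lower bounds for the lasso.** Lounici et al. (2011, Theorem 7.1) showed that the lasso can lose a logarithmic factor under group sparsity. Bellec (2018) obtained lower bounds for convex estimators, including data-driven tuning, by setting a noise barrier against a large signal bias. We borrow this principle. Those results concern convex regression problems and do not apply to the stationary points of SPCA.

**Rotations.** The role of the basis in sparse PCA is emphasized by Chen and Rohe (2020). Cui et al. (2026, Appendix C) give a three-factor example whose true loadings are not stationary for an $\ell_1$ rotation criterion. Our argument needs much more: it must exclude every sparse change of basis, under all column weights, as the rank grows.

*Motivation and contributions.* The upper bound contains the product $r\log p$, whereas the minimax rate contains the sum. It also depends on the union of the supports, which can be $r$ times larger than each support. We show that both features belong to the method. All results assume $p\ge2n$, $n\gtrsim s^4\log^5p$, and comparable spikes of size at least one.

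First, for $s\ge8r$ we give a model in which every stationary point, under every tuning, has squared error at least of order $sr\log p/n$. This matches the upper bound.

Second, for $k\gtrsim r$ and $s=kr$, we obtain the same lower bound with $k$-sparse eigenvectors. The true loadings have at most $kr$ nonzero entries, but every accurate stationary point has at least order $kr^2$. For bounded spikes, SPCA thus misses the column-sparse rate by a factor of order $r$. This factor can be a power of $n$.

Third, for bounded and separated spikes, one ITPS step on the same example gives $k$-sparse loadings with squared error $O(kr\log p/n)$. The loss is caused by continuing the iteration.

Section 2 describes the algorithms and their stationary points. Section 3 states and discusses the results, Section 4 proves them, and Section 5 concludes.

## 2 SPCA Algorithms and Their Stationary Points

### 2.1 The SPCA algorithm and its limiting case

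SPCA minimizes
$$
\|X-XBA^T\|_F^2+\lambda_0\|B\|_F^2+\sum_{j=1}^r\lambda_{1,j}\|b_j\|_1\qquad\text{subject to } A^TA=I,
$$
alternately in $A$ and $B=[b_1,\dots,b_r]$. We allow a separate $\lambda_{1,j}\ge0$ for each column, as Zou et al. (2006) do.

ITPS applies the same alternation to $-2\operatorname{tr}(A^TX^TXB)+\|B\|_F^2+\sum_j\lambda_{1,j}\|b_j\|_1$. Put $\hat\Sigma=X^TX/n$ and $\operatorname{soft}(z,t)=\operatorname{sign}(z)(|z|-t)_+$, applied entrywise. After dividing $B$ by $n$, the ITPS updates are
$$
A^{(i+1)}=\hat\Sigma B^{(i)}\big(B^{(i)T}\hat\Sigma^2B^{(i)}\big)^{-1/2},\qquad
b_j^{(i+1)}=\operatorname{soft}\big(\hat\Sigma a_j^{(i+1)},t_j\big),\qquad t_j=\frac{\lambda_{1,j}}{2n}. \tag{1}
$$

### 2.2 Stationary points

For SPCA, multiply $B$ by $\lambda_0/n$ and set $\nu=n/\lambda_0$. For ITPS, set $\nu=0$. Rescaling does not change $\operatorname{err}(B)$. With $D=\operatorname{diag}(t_1,\dots,t_r)$, the first-order conditions of both problems become
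$$
A^TA=I,\qquad \hat\Sigma B=AH\ \text{ with } H=H^T,\qquad \hat\Sigma(A-\nu B)=B+\Gamma D. \tag{2}
$$
Here $|\Gamma_{ij}|\le1$, and $\Gamma_{ij}=\operatorname{sign}B_{ij}$ whenever $B_{ij}\ne0$.

We call $B$ **stationary** if (2) holds for some $A,H,\Gamma$, some $\nu\ge0$ and some $t_1,\dots,t_r\ge0$. A statement about all stationary $B$ therefore covers all tunings at once, including tunings chosen with knowledge of $X$ and $V$.

Local and global minimizers are stationary. So is every accumulation point of either algorithm. Indeed, each objective is bounded below and strongly convex in $B$, so $B^{(i+1)}-B^{(i)}\to0$. The optimality conditions of the two steps then pass to the limit along a subsequence.

Multiplying the last equation of (2) by $B^T$ shows that
$$
B^T\Gamma D=H-\nu B^T\hat\Sigma B-B^TB\quad\text{is symmetric.} \tag{3}
$$
This expresses stationarity of the penalty under rotations of the columns. A condition of this type appears in the study of the $\ell_1$ norm on the orthogonal group by Banica, Collins and Schlenker (2010).

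## 3 Statistical Lower Bounds

Fix $K\ge1$. The positive constants $c,C,C_0,C_1,C_*,k_0$ depend only on $K$, and $c,C$ may change between occurrences. The norm $\|\cdot\|$ is the Euclidean or spectral norm. An index set selects columns of a data matrix and rows of a loading matrix.

### 3.1 Main results

We use the following conditions.

**(C0).** [Dimensions] $p\ge2n$ and $n\ge C_0s^4\log^5p$, with $C_0$ sufficiently large.

**(C1).** [Comparable spikes] $1\le\beta_r\le\beta_1\le K\beta_r$.

**(C2).** [Bounded, separated spikes] $1\le\beta_r\le\beta_1\le K$, and $\beta_j^2-\beta_{j+1}^2\ge1/(Kr)$ for $j<r$.

For bounded spikes, the sample size in (C0) agrees up to logarithms with that required by Zhang et al. (2022) for their initializations. Condition (C2) is needed only in Theorem 3. It holds, for example, when $\beta_j^2=2-j/r$ and $K=2$.

**Theorem 1** (Row sparsity). *Let $s\ge8r$ and assume (C0) and (C1). There is a $V$ with at most $s$ nonzero rows such that, with probability at least $1-Cp^{-c}$, every stationary $B$ satisfies*
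$$
\operatorname{err}(B)^2\ge c\,\frac{sr\log p}{n\beta_1^2}.
$$

We next describe the main example. Given an integer $a$ and a matrix $U\in\mathbb R^{r\times r}$ with $\|U\|\le5$, put
$$
m=\lfloor k/4\rfloor,\qquad s=(a+1)r+2mr,\qquad w=\frac1s(1,2,1,2,\dots,1,2)^T\in\mathbb R^{2m},
$$
and
$$
V=\begin{pmatrix}\mathbf 1_a\otimes U/(10\sqrt a)\\ \Omega\\ I_r\otimes w\\ 0\end{pmatrix},\qquad
\Omega=\Big((1-\|w\|^2)I-\frac{U^TU}{100}\Big)^{1/2}. \tag{4}
$$
The first $(a+1)r$ rows form the *head*. They consist of $a$ scaled copies of $U$ and a block that makes the columns orthonormal. The next $2mr$ rows form $r$ *tail blocks*, and only eigenvector $j$ is nonzero on block $j$. We will take $a$ to be a constant and, for large $r$, $U$ to be a suitable realization of a Gaussian matrix.

**Theorem 2** (Column sparsity). *Let $k\ge k_0r$. Assume (C1), and assume (C0) with $kr$ in place of $s$. There is a $V$ of the form (4), with at most $k$ nonzero entries in each column, such that the following hold with probability at least $1-Cp^{-c}$.*

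*(a) Every stationary $B$ satisfies*
$$
\operatorname{err}(B)^2\ge c\,\frac{kr^2\log p}{n\beta_1^2}.
$$

*(b) Every stationary $B$ with $\operatorname{err}(B)^2\le Kkr^2\log p/(n\beta_1^2)$ has at least $ckr^2$ nonzero entries.*

The next proposition supplies a benchmark. It follows from a routine covering argument and is included for completeness.

**Proposition 1.** *Suppose that $1\le\beta_r\le\beta_1\le K$ and $p\ge n\ge kr\log p$. There is an estimator $\hat V$ such that, for every $V$ with $k$-sparse columns, $\operatorname{err}(\hat V)^2\le Ckr\log p/n$ with probability at least $1-C/p$.*

On the example, ITPS itself reaches this rate after one step. We use the split-sample initialization of Zhang et al. (2022), based on the diagonal thresholding of Johnstone and Lu (2009). Let $X'$ be an independent copy of $X$, and let
$$
\hat{\mathcal S}=\{i:\|X_i'\|^2>n+4\sqrt{n\log p}\}.
$$
This is the threshold used in the proof of Lemma 1 of Zhang et al. Let $B^{(0)}$ consist of the top $r$ right singular vectors of $X'_{\hat{\mathcal S}}$, padded with zeros.

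**Theorem 3** (The first iterate). *In the setting of Theorem 2, assume also (C2). Run (1) from $B^{(0)}$ with all $\lambda_{1,j}=2C_1\sqrt{p\log p}$, where $C_1$ is a sufficiently large constant. With probability at least $1-Cp^{-c}$, the columns of $B^{(1)}$ are $k$-sparse, and every accumulation point $B^{(\infty)}$ of the run satisfies*
$$
\operatorname{err}(B^{(1)})^2\le C\,\frac{kr\log p}{n},\qquad
\operatorname{err}(B^{(\infty)})^2\ge c\,\frac{kr^2\log p}{n}.
$$

### 3.2 Discussion of the main results

**Comparison with the upper bound.** Zhang et al. (2022) state their bound as $\operatorname{err}\lesssim\kappa\sqrt{r\log p}$, where $\kappa^2=(\beta_1^2+1)s/(n\beta_r^4)$. Under (C1), $\kappa^2$ has order $s/(n\beta_1^2)$. Their Corollary 3 and Theorem 1 both apply when (C0) and (C1) hold, $s\ge 8r$ and $p\ge2n\sqrt r\log p$. In that range the two bounds agree up to constants. The penalty in Theorem 3 also has the order prescribed by their corollary.

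**Comparison with minimax rates.** Under row sparsity, the squared error exceeds the minimax rate by a factor of order at least $\min(r,\log p)$. Under column sparsity with bounded spikes, the factor is of order at least $r$. Taking $k\asymp r$, $p=n^2$ and the largest rank allowed by (C0) makes this factor $n^{1/8-o(1)}$.

**Why the example works.** The quadratic part of the objective is unchanged when $A$ and $B$ are rotated together, even if the eigenvalues are distinct. The basis is therefore determined by the penalty, through (3). In (4), the copies of $U$ dominate this equation and rule out any sparse change of basis. A dense change of basis spreads the tail blocks over order $r$ columns each, on average. Every resulting nonzero entry incurs a shrinkage bias.

**Scope.** The lower bounds are worst-case statements about the stationary points of the joint objective. They do not cover deflation or refitting. We do not treat spikes tending to zero, spikes of different orders, or $k\ll r$. The constants have not been optimized.

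## 4 Proofs of Theorems and Lemmas

Throughout, put
$$
L=\log p,\qquad \gamma=p/n,\qquad \ell=\beta_1^2+1,\qquad q=6KsrL .
$$
For a square or tall matrix, $M\asymp b$ means that all its singular values lie in $[cb,Cb]$. The constant $C_0$ is chosen last. The symbol $\delta$ denotes a constant that can be made arbitrarily small by increasing $C_0$. Since $r\le s$, condition (C0) gives
$$
r^2qL^4\le\delta n,\qquad q^2\le\delta n,\qquad q/n\le\delta r/s^3. \tag{5}
$$

We use three standard facts.

**(G1)** The singular values of an $N\times d$ standard Gaussian matrix, $N\ge d$, lie within $\sqrt d+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$ (Wainwright 2019, Theorem 6.1). Hence, if $d+L\le N$, a sample covariance from $N(0,\Sigma_0)$ is within $C\|\Sigma_0\|\sqrt{(d+L)/N}$ of $\Sigma_0$ with probability at least $1-2/p$.

**(G2)** A vector of $d$ independent Gaussians with standard deviations at least $\sigma$ falls in a given ball of radius $u$ with probability at most $(2u/(\sigma\sqrt d))^d$. This follows by multiplying the maximal density by the volume of the ball.

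**(G3)** Let $P_N$ be the empirical measure of $N\le p$ independent points with law $P$. For a class of sets of VC dimension $v\ge1$, with probability at least $1-1/p$, both $P_N\le2P+CvL/N$ and $P\le2P_N+CvL/N$ hold throughout the class. This is the Vapnik–Chervonenkis relative deviation inequality with Sauer's lemma (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1).

### 4.1 Three lemmas and the proof of Theorem 1

If $\epsilon=\operatorname{err}(B)<1$, then $R=V^TB$ is invertible and
$$
B=(V+\Delta)R,\qquad V^T\Delta=0,\qquad \|\Delta\|_F\le\epsilon. \tag{6}
$$
For the last bound, let $\phi_i$ be the principal angles. Then $\|\Delta\|_F^2=\sum\tan^2\phi_i$ and $\epsilon^2=2\sum\sin^2\phi_i<1$.

Fix a collection of disjoint pairs $(i,i')$ in $\mathcal S$ whose rows satisfy $V_{i'}=2V_i$. Let $N_j$ be the number of these pairs with $B_{ij}B_{i'j}>0$. The first lemma converts these counts into error.

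**Lemma 1** (Error from signs). *Assume (C0) and (C1), and fix $0<x\le q$. With probability at least $1-C/p-e^{-x}$, every stationary $B$ with $\epsilon^2\le q/(n\ell)$ and $\min_jN_j\ge1$ has the following properties.*

*(a) All $t_j$ are positive, and $\Delta$ has at most $Cr^2qL^3$ nonzero rows.*

*(b) The condition number of $R$ is at most $C_*$.*

*(c) $n\ell\epsilon^2\ge cL\sum_jN_j-C(sr+x)$.*

*The constants do not depend on $V$.*

The second lemma is a standard spreading property, in the spirit of Kashin (1977).

**Lemma 2** (Spreading). *For each $\chi\in(0,1]$ there is $\vartheta(\chi)\in(0,1)$ with the following property. Let $U\in\mathbb R^{N\times r}$, $r\le N$, have independent $N(0,1/N)$ entries. With probability at least $0.9$, we have $\|U\|\le5$ and, for every unit vector $z$ with at most $\chi N/2$ nonzero entries, fewer than $\chi N$ entries of $Uz$ have modulus at most $\vartheta(\chi)/\sqrt N$.*

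The third lemma shows that a perturbed form of (3) has no sparse solution, whatever the column weights.

**Lemma 3** (No sparse solution). *For each $C_*\ge1$ there are $\theta,\zeta\in(0,1)$ such that, for every $r$, some $U\in\mathbb R^{r\times r}$ has $\|U\|\le5$, all row norms at least $1/2$, and the following property. Suppose that $r\times r$ matrices $R,\Gamma,\Phi,D$ satisfy:*

1. *the singular values of $R$ lie in $[1/C_*,1]$, $D$ is diagonal and positive, and $\|\Phi\|_F\le\theta r$;*
2. *$|\Gamma_{ij}|\le1$, and $\Gamma_{ij}=\operatorname{sign}(UR)_{ij}$ whenever $|(UR)_{ij}|>\zeta/\sqrt r$;*
3. *$(R^TU^T\Gamma+\Phi)D$ is symmetric.*

*Then at least $\zeta r^2/2$ entries of $R$ exceed $\zeta/r$ in modulus.*

The lemmas are proved in Subsections 4.5–4.7.

*Proof of Theorem 1.* Let $N=\lfloor s/2\rfloor\ge4r$, and take $U$ from Lemma 2 with $\chi=1/2$. The sparsity restriction there is vacuous, so $U$ has rank $r$. Let $V_0$ be an orthonormal basis of its column space. Since $\|U\|\le5$, for every $z\ne0$ more than $N/2$ entries of $V_0z$ exceed $\vartheta(1/2)\|z\|/(5\sqrt N)$ in modulus. Set
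$$
V=\frac1{\sqrt5}\begin{pmatrix}V_0\\2V_0\\0\end{pmatrix},
$$
and pair the corresponding rows of the first two blocks.

Since $\ell\le2\beta_1^2$, it suffices to consider stationary points with $\epsilon^2\le q/(n\ell)$. By (5) and (6),
$$
|B_{ij}-(VR)_{ij}|\le\epsilon\|Re_j\|\le\delta\|Re_j\|/s .
$$
Hence $N_j\ge N/2\ge s/5$ for every $j$. Apply Lemma 1(c) with $x=c'srL$, where $c'$ is a small constant. Since $L$ is large under (C0), we obtain $n\ell\epsilon^2\ge csrL$. The failure probability is at most $Cp^{-c}$. ∎

### 4.2 Proof of Theorem 2

Take $C_*$ from Lemma 1 and then $\theta,\zeta,U$ from Lemma 3. Let $a=\lceil1600/\theta^2\rceil$ and $k_0=4(a+1)$, and define $V$ by (4). Then $m\ge(a+1)r$, so
$$
\max(r^2,\,kr/3)\le s\le3mr\le kr,\qquad \|w\|^2=5m/s^2\le1/4,\qquad \tfrac12I\preceq\Omega^2\preceq I .
$$
Thus $V^TV=I$, and each column has at most $3m\le k$ nonzero entries. Pair consecutive rows within each tail block.

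For both assertions it suffices to consider stationary points with $\epsilon^2\le q/(n\ell)$, because $Kkr^2L/(n\beta_1^2)\le q/(n\ell)$. By (5) and $s\ge r^2$,
$$
\epsilon^2\le\frac{\delta r}{s^3}\le\frac{\delta}{s^2r}. \tag{7}
$$
Each column $j$ of $R$ has an entry $R_{gj}$ of modulus at least $\|Re_j\|/\sqrt r$. On tail block $g$, the entries of $VRe_j$ have a common sign and modulus at least $\|Re_j\|/(s\sqrt r)$. By (7), $N_j\ge m$. We may therefore use Lemma 1, with $x=c'srL$ for a small constant $c'$. Put $\bar R=R/\|R\|$.

Let $\Gamma_0$ be the average of the $a$ blocks of $\Gamma$ that correspond to the copies of $U$. Let $\Gamma_\Omega$ and $\Gamma_w$ be the blocks that correspond to $\Omega$ and to the tail. Then
$$
\frac{10}{\sqrt a\,\|R\|}B^T\Gamma=\bar R^TU^T\Gamma_0+\Phi,\qquad
\Phi=\frac{10}{\sqrt a}\bar R^T\big(\Omega\Gamma_\Omega+(I_r\otimes w)^T\Gamma_w+\Delta^T\Gamma\big).
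$$
The first term in parentheses has Frobenius norm at most $r$. The second has entries of modulus at most $3m/s\le2$, so its Frobenius norm is at most $2r$. For the third, Lemma 1(a) gives
$$
\|\Delta^T\Gamma\|_F^2\le C\epsilon^2r^3qL^3\le\frac{Cr^5s^2L^5}{n}\le\frac{\delta r^5}{s^2}\le r^2 .
$$
Hence $\|\Phi\|_F\le40r/\sqrt a\le\theta r$.

If $|(U\bar R)_{ij}|>\zeta/\sqrt r$, then all $a$ corresponding entries of $V\bar R$ exceed $\zeta/(10\sqrt{ar})>\epsilon$ in modulus. Thus $(\Gamma_0)_{ij}=\operatorname{sign}(U\bar R)_{ij}$. Together with (3) and Lemma 1(a),(b), this verifies the hypotheses of Lemma 3. At least $\zeta r^2/2$ entries of $\bar R$ therefore exceed $\zeta/r$ in modulus.

Each such entry $\bar R_{gj}$ gives $m$ pairs in tail block $g$ on which column $j$ of $V\bar R$ has a common sign and modulus above $\zeta/(rs)$. By (7), the number of entries of $\Delta\bar R$ of at least that size is at most $\epsilon^2r^2s^2/\zeta^2\le\delta r$. Consequently,
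$$
\sum_jN_j\ge\zeta mr^2/2-\delta r\ge csr\ge ckr^2 .
$$
This proves (b), and Lemma 1(c) proves (a). ∎

### 4.3 Proof of Theorem 3

The lower bound follows from Theorem 2 and Subsection 2.2. We prove the assertions about $B^{(1)}$. Each random estimate below holds with probability at least $1-C/p$.

**Initialization.** Every row of $V$ in $\mathcal S$ has squared norm at least $s^{-2}$, so the corresponding variable has variance at least $1+s^{-2}$. Also,
$$
\Pr\big(|\chi_n^2/n-1|>4\sqrt{L/n}\big)\le2p^{-2},\qquad \sqrt{L/n}\le\delta s^{-2}.
$$
Hence $\hat{\mathcal S}=\mathcal S$, and we may analyze the procedure that uses $\mathcal S$ directly. Changing column signs commutes with (1), so we take $\langle b_j^{(0)},Ve_j\rangle\ge0$.

Put $\rho=\sqrt{(s+L)/n}$. By (G1), the sample covariance of $X'_{\mathcal S}$ is within $C\rho$ of $\Sigma_{\mathcal{SS}}$. Apply the Davis–Kahan theorem first to the leading subspace, whose gap is at least $1$, and then to each eigenvector, whose gap is at least $1/(Kr)$. This gives an orthogonal $O$ with
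$$
\|B^{(0)}-VO\|\le C\rho,\qquad \|Oe_j-e_j\|\le Cr\rho\quad(1\le j\le r).
$$

**The matrix before thresholding.** Let $F=\hat\Sigma A^{(1)}=\hat\Sigma^2B^{(0)}(B^{(0)T}\hat\Sigma^2B^{(0)})^{-1/2}$. We have
$$
(\hat\Sigma^2)_{\mathcal{SS}}=\hat\Sigma_{\mathcal{SS}}^2+\frac1n\sum_{i\notin\mathcal S}\xi_i\xi_i^T,\qquad \xi_i=X_{\mathcal S}^TX_i/\sqrt n .
$$
Given $X_{\mathcal S}$, the $\xi_i$ are independent $N(0,\hat\Sigma_{\mathcal{SS}})$ vectors. Two applications of (G1) yield
$$
\|(\hat\Sigma^2)_{\mathcal{SS}}-\Sigma_{\mathcal{SS}}^2-\gamma\Sigma_{\mathcal{SS}}\|\le C\gamma\rho .
$$
Let $\Lambda=\operatorname{diag}\big((\beta_j^2+1)(\beta_j^2+1+\gamma)\big)\asymp\gamma$. Then $(\hat\Sigma^2B^{(0)})_{\mathcal S}$ is within $C\gamma\rho$ of $V_{\mathcal S}\Lambda O$, and $B^{(0)T}\hat\Sigma^2B^{(0)}$ is within $C\gamma\rho$ of $O^T\Lambda O$. The inverse square root is $C\gamma^{-3/2}$-Lipschitz on symmetric matrices $\succeq c\gamma I$. Therefore
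$$
\|F_{\mathcal S}-V_{\mathcal S}\Lambda^{1/2}O\|\le C\sqrt\gamma\,\rho,\qquad \|F\|\le\|\hat\Sigma\|\le C\gamma. \tag{8}
$$

Put $R'=V^TF$ and $\sigma=\sqrt{\gamma L/n}$. By (8), $R'\asymp\sqrt\gamma$, and the off-diagonal part of each column of $R'$ has norm at most $C\sqrt\gamma\,r\rho$. Since $s\ge r^2$, we have $r\rho/s\le\sqrt{2L/n}$. On the tail blocks other than block $j$, the vector $VR'e_j$ thus has entries of modulus at most $C\sigma$ and squared norm at most $Cm\sigma^2$.

Each column of $F-VR'$ is the sum of two parts. One is supported on $\mathcal S$, is orthogonal to $V$, and has norm at most $C\sqrt\gamma\rho$. The other is supported on $\mathcal S^c$ and has norm at most $C\gamma$. Rotating either of these two subspaces preserves the law of $(X',X)$ and rotates $F$ in the same way. Each part therefore has a uniformly distributed direction; this symmetry argument is familiar from Paul (2007).

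A given coordinate of a uniform unit vector in a $d$-dimensional subspace has modulus at most $C\min(1,\sqrt{L/d})$ with probability at least $1-p^{-3}$. Here $d=s-r\ge s/2$ or $d=p-s$. It follows that all entries of $F-VR'$ have modulus at most $C\sigma$.

**Thresholding.** The threshold is $C_1\sigma$. For large $C_1$, column $j$ of $B^{(1)}$ vanishes outside the head and tail block $j$, so it is $k$-sparse. The preceding bounds also give $\|B^{(1)}-VR'\|_F^2\le Ckr\sigma^2$. Finally,
$$
\operatorname{err}(B^{(1)})^2\le2\|(I-\Pi_{B^{(1)}})V\|_F^2\le2\|B^{(1)}-VR'\|_F^2\,\|R'^{-1}\|^2\le CkrL/n .\qquad∎
$$

### 4.4 Proof of Proposition 1

The orthonormal matrices with $k$-sparse columns have a $1/n$-net in Frobenius norm of size at most $p^{kr}(3n\sqrt r)^{kr}\le p^{Ckr}$. Let $\hat V$ maximize $\langle\hat\Sigma,\Pi_B\rangle$ over $B$ in this net. For each such $B$,
$$
\tfrac12\operatorname{err}(B)^2\le\langle\Sigma,\Pi_V-\Pi_B\rangle\le\tfrac12K^2\operatorname{err}(B)^2 .
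$$
Bernstein's inequality for Gaussian quadratic forms, a union bound and $krL\le n$ give
$$
|\langle\hat\Sigma-\Sigma,\Pi_B-\Pi_V\rangle|\le C\operatorname{err}(B)\sqrt{krL/n}
$$
throughout the net, with probability at least $1-C/p$. Comparing $\hat V$ with a net point of error at most $2/n$ yields
$$
\operatorname{err}(\hat V)^2\le C\operatorname{err}(\hat V)\sqrt{krL/n}+C/n,
$$
which proves the claim. ∎

### 4.5 Proof of Lemma 1

Choose $V_1\in\mathbb R^{p\times(s-r)}$ so that $[V,V_1]$ is an orthonormal basis of the vectors supported on $\mathcal S$. Define
$$
Z=XV_1,\quad E=[Z,X_{\mathcal S^c}],\quad T_0=\frac{XV}{\sqrt{n\ell}},\quad W=\frac{EE^T-pI}{\sqrt{np}},\quad F_0=[T_0,WT_0].
$$
The matrix $E$ is standard Gaussian and independent of $T_0$, and
$$
\Theta:=XX^T/n=\ell T_0T_0^T+\gamma I+\sqrt\gamma\,W. \tag{9}
$$
Write $\#(z,\tau)$ for the number of entries of $z$ with modulus above $\tau$. Put $\psi(\tau)=\Pr(|N(0,1)|>\tau)$ and $h=L^{-1/2}$.

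**Probabilistic estimates.** The following hold together with probability at least $1-C/p-e^{-x}$.

**(P1)** $T_0\asymp1$, $E^T\asymp\sqrt p$ and $\|W\|\le C$.

**(P2)** $\|E_I\|^2\le C(n+|I|L)$ for every set $I$ of columns. In particular, $\|Z\|\le C\sqrt n$ and $\|X_{\mathcal S}\|\le C\sqrt{n\ell}$.

**(P3)** $F_0\asymp1$.

**(P4)** $E^TF_0=\Xi Q$, where $\Xi$ is a standard Gaussian $(p-r)\times2r$ matrix and $Q\asymp1$. Moreover, $\|Z^TF_0\|_F^2\le C(sr+x)$.

**(P5)** Let $\mathcal G$ be either $X_{\mathcal S^c}^T$, with $d=n$, or the last $p-s$ rows of $\Xi$, with $d=2r$. For all $u\ne0$ and all real $\tau$,
$$
\tfrac12(p-s)\psi(\tau/\|u\|)-CdL\le\#(\mathcal Gu,\tau)\le2(p-s)\psi(\tau/\|u\|)+CdL .
$$

Property (P1) follows from (G1), (C1) and $p\ge2n$. Property (P2) follows from (G1) and a union bound over $I$.

For (P3), condition on $T_0$ and let $P=I-\Pi_{T_0}$. In the identity $PWT_0=(PE)(E^TT_0)/\sqrt{np}$, the two factors are independent, and $E^TT_0\asymp\sqrt p$. On the column space of the second factor, the first acts as an $(n-r)\times r$ standard Gaussian matrix. Thus $PWT_0\asymp1$. The norm $\|T_0z_1+WT_0z_2\|$ is then at least $c\|z_2\|$ and at least $c\|z_1\|-C\|z_2\|$, which gives (P3).

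For (P4), replacing $E$ by $EO$, with $O$ orthogonal, preserves its law and leaves $F_0$ unchanged. The column space of $E^TF_0$, which has dimension $2r$ almost surely, is therefore uniformly distributed. On an enlarged probability space we can choose a standard Gaussian $\Xi$ with the same column space. Both $\Xi$ and $E^TF_0$ are $\asymp\sqrt p$, so $Q\asymp1$. A chi-squared bound for the first $s-r$ rows of $\Xi$ completes (P4).

Property (P5) is (G3) for unions of two half-spaces in $\mathbb R^d$.

We record a consequence of (P5). For each constant $b>0$, we have $\psi(\tau)\le C_b\psi(\tau+bh)+1/p$ for all $\tau$. For $\tau\le2\sqrt L$, this follows from $-(\log\psi)'(\tau)\le\tau_++1$. For larger $\tau$, it follows from $\psi(\tau)\le p^{-2}$. Hence
$$
\#(\mathcal Gu,\tau)\le C\,\#(\mathcal Gu,\tau+3h)+CdL\qquad\text{whenever }\|u\|\ge c. \tag{10}
$$

The rest of the proof is deterministic. Fix a stationary point as in the lemma, and set $G=\Gamma D$ and $Y=X(A-\nu B)/n$. By (2),
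$$
X^TY=B+G,\qquad b_j=\operatorname{soft}(X^Ty_j,t_j). \tag{11}
$$
Since $b_j\ne0$, also $y_j\ne0$. Put
$$
u_j=y_j/\|y_j\|,\qquad \tau_j=t_j/\|y_j\|,\qquad z_j=X_{\mathcal S^c}^Tu_j,\qquad \eta^2=\ell\|X\Delta\|_F^2/n .
$$
The number of nonzero entries of $b_j$ outside $\mathcal S$ is $\#(z_j,\tau_j)$.

**Step 1: a first bound on the support.** By (11) and (P2),
$$
\|Re_j\|\le\|(b_j)_{\mathcal S}\|\le C\sqrt{n\ell}\,\|y_j\|. \tag{12}
$$
Outside $\mathcal S$ we have $b_j=\Delta Re_j$. Thus $\|\operatorname{soft}(z_j,\tau_j)\|^2\le Cn\ell\epsilon^2\le Cq$, and
$$
\#(z_j,\tau_j+h)\le CqL. \tag{13}
$$
Applying (10) with $d=n$ gives $\#(z_j,\tau_j)\le CnL$. Hence $\Delta=BR^{-1}-V$ has at most $CrnL$ nonzero rows. Since $X\Delta=ZV_1^T\Delta+X_{\mathcal S^c}\Delta_{\mathcal S^c}$, (P2) and (5) give
$$
\eta^2\le CrL^2\ell\epsilon^2\le CrqL^2/n,\qquad \eta^2L^2\le\delta. \tag{14}
$$

**Step 2: locating the residuals.** Let $T=X(V+\Delta)/\sqrt{n\ell}$, so that $\|T-T_0\|_F=\eta/\ell$. By (9),
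$$
\Theta T=T(\ell T_0^TT+\gamma I)+\sqrt\gamma\,T',\qquad T'=WT+\ell\gamma^{-1/2}(T_0-T)T_0^TT .
$$
The matrix $F_1=[T,T']$ satisfies $\|F_1-F_0\|_F\le C\eta$. In particular, $F_1\asymp1$.

By (P1), $\|\Theta\|\le C(\ell+\gamma)$ and $T_0^T\Theta T_0\asymp\ell+\gamma$. By (14), the latter relation also holds for $T_0^T\Theta T$ and $T^T\Theta T$. It follows that $\hat\Sigma B=\sqrt{\ell/n}\,X^TTR$ has rank $r$, so $H$ is invertible.

With $J=\sqrt\ell\,RH^{-1}$, we have $A=X^TTJ/\sqrt n$. The identity $A^TA=J^TT^T\Theta TJ=I$ forces $J\asymp(\ell+\gamma)^{-1/2}$. Therefore, for some $M_1$,
$$
Y=\frac{\Theta TJ-\nu\sqrt\ell\,TR}{\sqrt n}=F_1M,\qquad M=\begin{pmatrix}M_1\\M_2\end{pmatrix},\qquad M_2=\sqrt{\gamma/n}\,J. \tag{15}
$$
So, for every tuning, the residuals lie near the same $2r$-dimensional space.

**Step 3: the thresholds are large and the support is small.** Write $u_j=F_1\mu_j$, where $c\le\|\mu_j\|\le C$. Split $z_j=z_j'+z_j''$ with
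$$
z_j'=X_{\mathcal S^c}^TF_0\mu_j,\qquad z_j''=X_{\mathcal S^c}^T(F_1-F_0)\mu_j .
$$
Let $I$ be the set of entries where $|z_j''|>h$. By (P2), $|I|h^2\le C(n+|I|L)\eta^2$. Using (14) to absorb the last term gives $|I|\le CnL\eta^2\le CrqL^3$. Together with (13), this yields
$$
\#(z_j',\tau_j+2h)\le CrqL^3. \tag{16}
$$

By (P4), $z_j'=\mathcal GQ\mu_j$, where $\mathcal G$ is the second matrix in (P5) and $\|Q\mu_j\|\ge c$. Since $rqL^3\le Cs^3L^4\le Cp^{4/5}$, (P5) and (16) imply
$$
\psi\big((\tau_j+2h)/\|Q\mu_j\|\big)\le Cp^{-1/5}.
$$
As $p$ is large, we conclude that
$$
\tau_j\ge c\sqrt L. \tag{17}
$$
Next, (10) with $d=2r$ and (16) give
$$
\#(z_j,\tau_j)\le|I|+\#(z_j',\tau_j-h)\le CrqL^3 .
$$
This proves (a). Applying (P2) again with the smaller support, and using (5), improves (14) to
$$
\eta^2\le C\ell\epsilon^2. \tag{18}
$$

**Step 4: the bias equation.** Let $\omega^2=sr+x+n\ell\epsilon^2\le3q$. By (P2), (P4) and (18), $\|Z^TF_1\|_F\le C\omega$. Multiplying (11) by $V_1^T$ gives
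$$
V_1^TG=Z^TF_1M-V_1^T\Delta R. \tag{19}
$$
The vectors $(2e_i-e_{i'})/\sqrt5$ attached to the pairs are orthonormal and lie in the span of $V_1$. If $B_{ij}B_{i'j}>0$, the corresponding vector has inner product $\pm1/\sqrt5$ with $\Gamma e_j$. Thus
$$
\|V_1^TGe_j\|^2\ge t_j^2N_j/5. \tag{20}
$$
By (12), column $j$ of the right side of (19) has norm at most $C\omega\|y_j\|$. Since $N_j\ge1$, we obtain $t_j\le C\sqrt q\,\|Y\|$. Hence
$$
\|V^TG\|\le\sqrt{sr}\,\max_jt_j\le Cq\|Y\|\le\delta\sqrt n\,\|Y\|. \tag{21}
$$

**Step 5: conditioning of $R$.** Multiplying the last equation of (2) by $V^T$ gives
$$
\sqrt\ell\,T_0^T\Theta TJ=(I+\nu\ell T_0^TT)R+V^TG .
$$
The left side is $\asymp\sqrt{\ell(\ell+\gamma)}$. Also $I+\nu\ell T_0^TT\asymp1+\nu\ell$, because $z^TT_0^TTz\ge c\|z\|^2$. By (15) and (21),
$$
\|V^TG\|\le\delta\big(\sqrt{\ell+\gamma}+\nu\ell\|R\|\big).
$$
Absorbing the last term gives $(1+\nu\ell)\|R\|\le C\sqrt{\ell(\ell+\gamma)}$. It follows that $\|V^TG\|\le\delta\sqrt{\ell(\ell+\gamma)}$, and then that
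$$
R\asymp\frac{\sqrt{\ell(\ell+\gamma)}}{1+\nu\ell}.
$$
This proves (b).

**Step 6: conditioning of $Y$ and conclusion.** We have $T_0^TY=T_0^TTM_1+T_0^TT'M_2$, with $T_0^TT\asymp1$ and $\|T_0^TT'\|\le C$. For every $z$, the three quantities
$$
\|Yz\|,\qquad \|Mz\|,\qquad \|T_0^TYz\|+\|M_2z\|
$$
therefore agree up to constant factors. By (11), $T_0^TY=(R+V^TG)/\sqrt{n\ell}$. By (21), the contribution of $V^TG$ has norm at most $\delta\|Y\|$. Both $R$ and $M_2$ have bounded condition numbers, so
$$
Y\asymp y_*,\qquad y_*:=\|R\|/\sqrt{n\ell}+\|M_2\| .
$$
Now (17) gives $t_j\ge c\sqrt L\,y_*$, while $\|M\|\le Cy_*$ and $\|R\|\le\sqrt{n\ell}\,y_*$. Summing (20) and using (19),
$$
cLy_*^2\sum_jN_j\le\|V_1^TG\|_F^2\le C\omega^2y_*^2 .
$$
This proves (c). ∎

### 4.6 Proof of Lemma 2

By (G1), $\Pr(\|U\|>5)\le0.03$. Let $d=\lceil\chi N\rceil$. The unit vectors in the statement have a $\vartheta$-net of size at most $2^N(3/\vartheta)^{d/2}$.

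Suppose that $\|U\|\le5$ and the conclusion fails. Then some net point $z$ and some set $I$ of size $d$ satisfy $\|(Uz)_I\|\le6\vartheta$. For fixed $z$ and $I$, (G2) bounds the probability of this by $(12\vartheta/\sqrt\chi)^d$. A union bound gives
$$
4^N(3/\vartheta)^{d/2}(12\vartheta/\sqrt\chi)^d\le\big(21\cdot4^{1/\chi}\sqrt{\vartheta/\chi}\big)^d,
$$
which is at most $0.05$ for small $\vartheta$. ∎

### 4.7 Proof of Lemma 3

Put $\alpha=\vartheta(1/2)/(80C_*)$. Choose $\theta\in(0,1/2)$ so that
$$
(640C_*\theta/\alpha^2)^{\alpha^2/25}\le1/80. \tag{22}
$$
Then choose $\zeta$ below a small absolute constant and such that
$$
\zeta\le\min\Big(\frac{\theta^2}2,\ \frac{\vartheta(\theta^2)}{12C_*},\ \alpha\Big),\qquad (5/\theta)^{2\zeta}\le2 .
$$

If $r\le1/\zeta$, take $U=I$. Each column of $R$ has an entry of modulus at least $1/(C_*\sqrt r)>\zeta/r$, and $r\ge\zeta r^2$, so the conclusion holds.

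Now let $r>1/\zeta$, and draw $U$ with independent $N(0,1/r)$ entries. With probability at least $0.7$, all its row norms are at least $1/2$ and Lemma 2 holds for both $\chi=1/2$ and $\chi=\theta^2$. On this event, we show that any counterexample $(R,\Gamma,\Phi,D)$ implies one of finitely many unlikely inequalities for $U$.

**Selecting columns.** In a counterexample, at least $r/2$ columns of $R$ have at most $\zeta r$ entries above $\zeta/r$ in modulus. Let $r'=\lfloor r/4\rfloor\ge r/5$. Choose $2r'$ of these columns and split them into two groups of size $r'$, ordered by their weights. For some $t_*>0$, the weights in group 1 are then at least $t_*$ and those in group 2 are at most $t_*$. Subscripts refer to the groups.

The matrices $D_1'=t_*D_1^{-1}$ and $D_2'=D_2/t_*$ have diagonal entries in $(0,1]$. The $(2,1)$ block of the symmetry condition gives
$$
\|R_2^TU^T\Gamma_1-D_2'\Gamma_2^TUR_1D_1'\|_F\le2\theta r. \tag{23}
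$$

Obtain $\tilde R$ from $[R_1,R_2]$ by setting the entries of modulus at most $\zeta/r$ to zero. This changes each column by at most $\zeta/\sqrt r$ and the matrix by at most $\zeta$ in spectral norm. Thus $\tilde R$ belongs to the set $\mathcal R$ of $r\times2r'$ matrices with at most $\zeta r^2$ nonzero entries and singular values in $[1/(2C_*),2]$.

**Replacing subgradients by signs.** Let $\bar\Gamma_i=\operatorname{sign}(UR_i)$, with $\operatorname{sign}0=1$. If an entry of $U[R_1,R_2]$ has modulus at most $\zeta/\sqrt r$, the same entry of $U\tilde R$ has modulus at most $6\zeta/\sqrt r$. By Lemma 2 with $\chi=\theta^2$, each column has fewer than $\theta^2r$ such entries. Hence
$$
\|\bar\Gamma_i-\Gamma_i\|_F\le2\sqrt{\theta^2rr'}\le\theta r .
$$

By Lemma 2 with $\chi=1/2$, each column of $UR_1$ has $\ell_1$ norm at least
$$
\frac{\vartheta(1/2)\sqrt r}{4C_*}-5\zeta\ge10\alpha\sqrt r .
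$$
Thus $\langle UR_1,\bar\Gamma_1\rangle\ge10\alpha r'\sqrt r$. Since $\|UR_1\|\le5$, the singular values of $\bar\Gamma_1$ sum to at least $2\alpha r'\sqrt r$. Those below $\alpha\sqrt r$ contribute at most $\alpha r'\sqrt r$, and $\|\bar\Gamma_1\|_F^2=rr'$. The Cauchy–Schwarz inequality now shows that
$$
\bar\Gamma_1\text{ has at least }\alpha^2r'\text{ singular values of size at least }\alpha\sqrt r. \tag{24}
$$

**Discretization.** For each support pattern, apply the volume bound in the spectral norm. This gives a $\theta$-net of $\mathcal R$, contained in $\mathcal R$, of size at most $2^{r^2}(5/\theta)^{\zeta r^2}$. Let $\bar R=[\bar R_1,\bar R_2]$ be a net point within $\theta$ of $\tilde R$. Round the entries of $D_i'$ down to multiples of $\theta$, obtaining $\bar D_i$.

In (23), replace in turn the subgradients, the matrices $R_i$ and the weights. Each of these three replacements changes the left side by at most $10\theta r$. Therefore
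$$
\|\bar R_2^TU^T\bar\Gamma_1-\bar D_2\bar\Gamma_2^TU\bar R_1\bar D_1\|_F\le32\theta r. \tag{25}
$$
Since $r\le\zeta r^2$, the number of possible tuples $(\bar R,\bar\Gamma_1,\bar\Gamma_2,\bar D_1,\bar D_2)$ is at most
$$
4^{r^2}(5/\theta)^{\zeta r^2}(2/\theta)^r\le8^{r^2}.
$$

**The probability for one tuple.** Fix a deterministic tuple that satisfies (24), and condition on $U\bar R_1$. Let $R^\perp=(I-\Pi_{\bar R_1})\bar R_2$. Its singular values are at least $1/(2C_*)$, and $UR^\perp$ is independent of $U\bar R_1$. The matrix in (25) is then a constant plus $(R^\perp)^TU^T\bar\Gamma_1$.

In the singular bases of $R^\perp$ and $\bar\Gamma_1$, this matrix has independent Gaussian entries. By (24), at least $\alpha^2r'^2\ge\alpha^2r^2/25$ of them have standard deviation at least $\alpha/(2C_*)$. By (G2) and (22), inequality (25) has probability at most
$$
(640C_*\theta/\alpha^2)^{\alpha^2r^2/25}\le80^{-r^2}.
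$$
The union over all tuples has probability at most $10^{-r^2}$. Thus $U$ has all the required properties with probability greater than $1/2$. ∎

## 5 Conclusion

Under (C0) and (C1) with $s\ge8r$, the error bound of Zhang, Yang and Xue (2022) cannot be improved in order by any tuning of the elastic net or any choice of stationary point. For $k\gtrsim r$, it cannot be improved even when each eigenvector uses only an $O(1/r)$ fraction of the relevant variables. With bounded and separated spikes, the first ITPS iterate exploits that sparsity on our example, and every limit of the iteration loses it. It remains open whether a stopping rule for ITPS attains the column-sparse rate over the whole class, and how large the loss can be when $k\ll r$.

## References

Banica, T., Collins, B. and Schlenker, J.-M. (2010). On orthogonal matrices maximizing the 1-norm. *Indiana University Mathematics Journal* 59. arXiv:0901.2923.

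Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9, 323–375.

Cai, T. T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. *Annals of Statistics* 41, 3074–3110.

Chen, F. and Rohe, K. (2020). A new basis for sparse principal component analysis. arXiv:2007.00596.

Cui, C., Chen, Y., Ouyang, J. and Xu, G. (2026). Beyond vintage rotation: bias-free sparse representation learning with oracle inference. arXiv:2602.22590.

Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. *Journal of the American Statistical Association* 104, 682–693.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* 41, 334–351.

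Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *Annals of Statistics* 39, 2164–2204.

Ma, Z. (2013). Sparse principal component analysis and iterative thresholding. *Annals of Statistics* 41, 772–801.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica* 17, 1617–1642.

Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics* 41, 2905–2947.

Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.

Zhang, T., Yang, H. and Xue, L. (2022). Theoretical guarantees for sparse principal component analysis using the elastic-net. arXiv:2212.14194.

Zou, H., Hastie, T. and Tibshirani, R. (2006). Sparse principal component analysis. *Journal of Computational and Graphical Statistics* 15, 265–286.
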